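# The Price of a Random Iterate in Federated Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for stochastic nonconvex-strongly-concave (NC-SC) minimax optimization often bound the squared primal gradient averaged along the run. Li (2024) states such a bound for `K-GT-Minimax` with $O(\kappa/(n\varepsilon^4))$ queries on each of $n$ clients, where $\kappa$ is the condition number. Linear dependence on $\kappa$ is now known to be optimal when the output may be chosen freely. We ask whether any algorithm attains it on average over the points that it queries. None does: when noise dominates, the complexity of this guarantee is $\Theta(\kappa^{5/2}/(n\varepsilon^4))$, with no logarithmic gap and against all randomized algorithms. The best previous exponents known to us were $1$ from below and $3$ from above. Consequently, a query-optimal method must train on models whose root-mean-square gradient is of order $\kappa^{3/4}\varepsilon$ or more. We also show that `K-GT-Minimax`, with its stated stepsizes, needs $\Omega(\kappa^3/(n\varepsilon^4))$ queries.

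## 1 Introduction

Consider $n$ clients on a network that use stochastic gradients to solve

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y).\tag{1}$$

Each $f_i$ is $L$-smooth and $\mu$-strongly concave in $y$, and $\kappa=L/\mu$. A model $x$ is judged by the gradient of $\Phi(x)=\max_y f(x,y)$.

A descent analysis bounds the average of $\|\nabla\Phi\|^2$ over the iterates, and the algorithm then returns a random iterate. In smooth nonconvex minimization this convention costs nothing, because a random iterate of SGD is already optimal [GL13, ACD+23]. `K-GT-Minimax` [Li24] follows the convention, and its reported query complexity is linear in $\kappa$. The methods known to achieve that order for $\nabla\Phi$ end with a separate refinement of the output. This raises a question:

*How many queries are needed to make the training trajectory itself stationary on average?*

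**Related Work.** Minibatch stochastic gradient descent ascent (SGDA) controls the trajectory average with $O(\kappa^3\varepsilon^{-4})$ queries, on a bounded dual domain [LJJ20]. We know of no better established bound for this quantity under bounded variance. Smoothed descent ascent [YOLH22] and SAPD+ [ZAG22] have leading terms $\kappa^2\varepsilon^{-4}$ and $\kappa\varepsilon^{-4}$. They control weaker stationarity measures and pass to $\nabla\Phi$ by a final solve. A single-loop method attains $\kappa\varepsilon^{-4}$ for the Moreau envelope [ZZX26]. Variance-reduced methods such as DREAM [CYL24] use a stronger oracle.

For a freely chosen output, the lower bound $\kappa^{1/3}\varepsilon^{-4}$ of [LTZJ21] was recently raised to $\kappa\varepsilon^{-4}$. This holds for zero-respecting algorithms [Zho26, ZWY26] and for all randomized algorithms [WZZ+26]. The last paper is closest to this one. It also identifies a cost of $\kappa^2\sigma^2/\varepsilon^2$ queries, paid once, for refining the output. The sum of squared gradients is an instance of local regret [HSZ17], and gaps between regret and final error are familiar in bandit optimization [Sha13].

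**Our Contribution.** We show that the exponent of $\kappa$ for the trajectory average is exactly $5/2$.

The lower bound hides about $\sqrt\kappa/\varepsilon^2$ directions that must be found in order. A query at $x$ carries a signal of size at most about $\|\nabla\Phi(x)\|/\kappa$ on the next direction. A larger signal saves queries but raises the gradient in proportion. With noise variance $\sigma^2$, each direction therefore adds about $\kappa^2\sigma^2$ to the sum of squared gradients, whatever the algorithm does.

The upper bound comes from one algorithm that is optimal for the trajectory average and, in its leading term, for the final output.

Several tools are borrowed. The chain is a variant of the one in [CDHS21]. Random concealment comes from [ACD+23], and [Zho26] applies it to dual links; here its probability depends on the query. The random embedding and auxiliary run follow the approach of [WZZ+26]. The algorithm combines the slow anchor of [ZXSL20, YOLH22] with the final refinement of [ZAG22, WZZ+26]. A second proximal term and gradual batch growth keep the intermediate gradients small.

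**Notations.** We write $z=(x,y)$ and $y^*(x)=\arg\max_y f(x,y)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The constants $c,C$ and those in $O,\Omega,\Theta$ are universal.

## 2 Settings and Main Results

**Assumption 1 (Initial Gap).** We have $\Phi^*=\inf\Phi>-\infty$, and the common starting point satisfies
$$\Phi(x_0)-\Phi^*+\mu\|y_0-y^*(x_0)\|^2\le\Delta .$$

**Assumption 2 (Smoothness and Strong Concavity).** Each $f_i$ is twice differentiable, has an $L$-Lipschitz gradient, and is $\mu$-strongly concave in $y$.

**Assumption 3 (Oracle).** A query of client $i$ at $z$ uses fresh randomness and returns a vector with mean $\nabla f_i(z)$ and variance at most $\sigma^2$.

**Assumption 4 (Network).** The communication graph is connected and has diameter $D$.

An algorithm makes $N$ queries per client, where $N$ does not depend on the dimensions. Each query, and the output $x_{\rm out}$, may be any measurable function of a random seed and all earlier replies. Let $x_{(1)},\dots,x_{(nN)}$ be the primal parts of the queries, and define

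$$\mathcal R_N=\frac1n\sum_{t=1}^{nN}\|\nabla\Phi(x_{(t)})\|^2 .$$

Thus $\mathbb E\mathcal R_N/N$ is the expected squared gradient at a uniformly random query point.

**Theorem 1 (Lower Bound).** Let $\kappa\ge26$, $\sigma>0$ and $L\Delta\ge2\cdot10^5\varepsilon^2$. For every algorithm there is an instance of Assumptions 1–3, with identical clients, on which at least one of the following holds with probability at least $3/4$:

1. $\mathcal R_N\ge c\,\kappa^{5/2}\sigma^2L\Delta/(n\varepsilon^2)$.
2. $\|\nabla\Phi\|\ge2\varepsilon$ at every query point and at $x_{\rm out}$.

The matching algorithm uses the parameters

$$m=\sqrt\kappa,\quad K=\lceil240m\rceil,\quad \gamma=\frac3K,\quad \beta=\frac1{72m},\quad T=\Big\lceil\frac{mL\Delta}{\varepsilon^2}\Big\rceil,\quad b=\Big\lceil1+\frac{\sigma^2}{n\varepsilon^2}\Big\rceil .$$

Let $\omega_j=\min\{(1+\frac1{8m})^j,\kappa^{3/2}\}$, and let $J$ be the first index with $\omega_J=\kappa^{3/2}$.

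> **Algorithm 1: SGDA with two anchors**
>
> **Initialize:** set $w_0=x_0$ and draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
>
> **For** epochs $t=0,1,\dots$, until the budget is spent:
>
> 1. Set $b_t=b$ if $t<\tau$, and $b_t=\lceil b\,\omega_{t-\tau}\rceil$ otherwise. Set $z^0=z_t$.
> 2. For $k=0,\dots,K-1$, each client queries $z^k$ a total of $b_t$ times. With $(G^x,G^y)$ the average of all $nb_t$ replies, set
> $$x^{k+1}=x^k-\gamma\Big(\frac{G^x+2L(x^k-w_t)}{mL}+x^k-x_t\Big),\qquad y^{k+1}=y^k-\gamma\Big(-\frac{G^y}{m\mu}+y^k-y_t\Big).$$
> 3. Set $z_{t+1}=z^K$. Set $w_{t+1}=w_t+\beta(x_t-w_t)$ if $t<\tau$, and $w_{t+1}=w_t$ otherwise.
>
> **Output:** a uniformly random primal query point from the $\lceil m\rceil$ epochs starting at $\tau+J$.

Each network average is computed exactly along a breadth-first tree, in at most $2D$ communication rounds.

**Theorem 2 (Upper Bound).** Let Assumptions 1–4 hold and let $\varepsilon^2(1+\log\kappa)\le L\Delta$. For every $N$, Algorithm 1 satisfies

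$$\mathbb E\mathcal R_N\le C\big(b\,\kappa^{5/2}L\Delta+N\varepsilon^2\big).\tag{2}$$

Its output is available after $O\big(b(\kappa L\Delta/\varepsilon^2+\kappa^{5/2})\big)$ queries per client and satisfies $\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le C\varepsilon^2$. A run of length $N=O(b\kappa^{5/2}L\Delta/\varepsilon^2)$ uses $O(D\kappa L\Delta/\varepsilon^2)$ communication rounds.

No bound on data heterogeneity is required. Together the two theorems answer the question.

**Corollary 1.** Let $\kappa\ge26$, $\sigma^2\ge n\varepsilon^2$ and $\varepsilon^2\log\kappa\le cL\Delta$.

(a) The least $N$ for which some algorithm guarantees $\mathbb E\mathcal R_N/N\le\varepsilon^2$ is
$$\Theta\Big(\frac{\kappa^{5/2}\sigma^2L\Delta}{n\varepsilon^4}\Big).$$

(b) Among algorithms of any budget that guarantee $\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le\varepsilon^2$, the least worst-case value of $\mathbb E\mathcal R_N$ is $\Theta\big(\kappa^{5/2}\sigma^2L\Delta/(n\varepsilon^2)\big)$.

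To interpret (b), take any method with the optimal budget $N=O(\kappa\sigma^2L\Delta/(n\varepsilon^4))$. On some instance it has $\mathbb E\mathcal R_N/N=\Omega(\kappa^{3/2}\varepsilon^2)$. Such a method therefore cannot return a uniformly random query point.

`K-GT-Minimax` returns the network average $\bar x^{(t)}$ of a random round, and it queries the local iterates $x_i^{(t)+k}$. Since $\Phi$ is $2\kappa L$-smooth,
$$\|\nabla\Phi(x_i^{(t)+k})\|^2\le2\|\nabla\Phi(\bar x^{(t)})\|^2+8\kappa^2L^2\|x_i^{(t)+k}-\bar x^{(t)}\|^2 .$$
So the lower bound in (a) covers every tuning whose mean squared client drift is $O(\varepsilon^2/(\kappa L)^2)$. For the published tuning, a direct calculation gives more.

**Proposition 1.** Run `K-GT-Minimax` for $T$ rounds of $K$ local steps, with mixing parameter $p>0$ and the stepsizes of [Li24, Theorem 1]:
$$\eta_c^y=\frac{p}{300v\kappa KL},\qquad \eta_c^x=\frac{\eta_c^y}{\kappa^2},\qquad \eta_s^x=\eta_s^y=vp .$$
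Here $K$, $T$ and $v>0$ are arbitrary. If $\kappa\ge\max\{2,1/v\}$ and $\varepsilon^2\le cL\Delta$, there is a quadratic instance on which $\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le\varepsilon^2$ forces $KT=\Omega\big(\kappa^3\sigma^2L\Delta/(n\varepsilon^4)\big)$.

The query bound in Theorem 1 and Table 1 of [Li24] therefore does not hold as stated.

| Result | Point evaluated | Queries per client |
|---|---|---|
| [ZAG22, WZZ+26], $n=1$ | refined output | $\tilde\Theta(\kappa/\varepsilon^4)$ |
| SGDA [LJJ20], $n=1$ | random query point | $O(\kappa^3/\varepsilon^4)$ |
| `K-GT-Minimax`, as reported | random network average | $O(\kappa/(n\varepsilon^4))$ |
| `K-GT-Minimax`, Proposition 1 | random network average | $\Omega(\kappa^3/(n\varepsilon^4))$ |
| **Best possible, Corollary 1** | random query point | $\Theta(\kappa^{5/2}/(n\varepsilon^4))$ |

*Table 1: Leading terms as $\varepsilon\to0$, with $\sigma^2L\Delta$ suppressed.*

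## 3 Proof of Main Theorems

The lemmas of this section are proved in Appendix A.

### 3.1 The lower bound

Fix $\nu\ge1$ and an integer $d\ge2$. We use three objects.

- The *potential* is $\Upsilon(t)=\int_t^\infty\phi$. Here $\phi(t)$ equals $1$ on $(-\infty,-1]\cup[1,2]$, $\sin^2(\pi t/2)$ on $[-1,1]$, $\cos^2(\pi t/2)$ on $[2,3]$, and $0$ on $[3,\infty)$. Thus $\Upsilon\in C^2$, $\Upsilon\ge0$, $\Upsilon(0)=2$, $\Upsilon'(0)=0$ and $|\Upsilon''|\le\pi/2$.

- The *chain*, for $u,v\in\mathbb R^d$, and its primal function are
$$q(u,v)=\sum_{j=1}^d\Upsilon(u_j)+\nu^{-1/4}v_1(3-u_1)+\sum_{j=2}^dv_j(u_{j-1}-u_j),$$
$$P(u)=\max_v\Big\{q(u,v)-\frac{\|v\|^2}{2\nu}\Big\}=\sum_{j=1}^d\Upsilon(u_j)+\frac{\sqrt\nu}2(3-u_1)^2+\frac\nu2\sum_{j=2}^d(u_{j-1}-u_j)^2 .$$
The function $q$ is $4$-smooth and $P$ is $6\nu$-smooth.

- The *embedded chain*, for $U\in\mathbb R^{M\times d}$ with orthonormal columns $U_j$, is
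$$f_U(x,y)=\chi(\|z\|)\,q(U^\top x,U^\top y)-\frac{\|y\|^2}{2\nu}+\psi(\|x\|).$$
Its primal function is $\Phi_U$. The radial functions $\chi$ and $\psi$ make very large queries useless.

The first lemma ties the signal on the next coordinate to the primal gradient.

**Lemma 1.** (a) If $u_d<1$, then $\|\nabla P(u)\|^2>\sqrt\nu/100$.

(b) Suppose $u$ and $v$ vanish beyond coordinate $j$, where $1\le j<d$. Then all partial derivatives of $q$ with index above $j$ vanish, except possibly
$$\partial_{v_{j+1}}q(u,v)=u_j=-\partial_{j+1}P(u)/\nu .$$

The embedding preserves the gradient information that we need.

**Lemma 2.** Given $\Gamma,\delta>0$, one can choose $\psi$, a radius $R$, and $\chi$ with values in $[0,1]$ vanishing on $[R,\infty)$, all independent of $M$ and $U$, so that:

(a) $f_U$ is $C^2$, $13$-smooth and $\frac1{2\nu}$-strongly concave in $y$. It satisfies Assumption 1 at the origin with gap $2d+9\sqrt\nu$.

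(b) If $\|\nabla\Phi_U(x)\|^2<\Gamma$, then $\|x\|\le R$ and $\|\nabla P(U^\top x)\|^2\le\|\nabla\Phi_U(x)\|^2+\delta$.

Next we charge the algorithm for each column of $U$ that it discovers.

**Lemma 3.** Let $\varsigma>0$ and $\Lambda=\nu^2\varsigma^2(d-1)/40$. For every algorithm making $Q$ queries in total, there are a function $f_U$ as in Lemma 2 and an unbiased oracle of variance at most $\varsigma^2$ with the following property. With probability at least $3/4$, either $\sum_{t\le Q}\|\nabla\Phi_U(x_{(t)})\|^2\ge\Lambda$, or $\|\nabla\Phi_U\|^2\ge\sqrt\nu/200$ at all query points and at the output.

**Proof of Theorem 1.** Set
$$\nu=\frac\kappa{26},\qquad a^2=\frac{800\varepsilon^2}{\sqrt\nu},\qquad \lambda=\frac{13a}L,\qquad \varsigma=\frac\sigma a,\qquad d=\Big\lfloor\frac{\sqrt\nu L\Delta}{41600\,\varepsilon^2}\Big\rfloor\ge4 .$$
Give every client the function $a\lambda f_U(z/\lambda)$ and the correspondingly scaled oracle from Lemma 3, with $Q=nN$. Gradients scale by $a$ and Hessians by $L/13$, so Assumptions 2 and 3 hold. The initial gap is at most
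$$a\lambda(2d+9\sqrt\nu)\le\Delta/2+93600\,\varepsilon^2/L\le\Delta .$$
The two alternatives of Lemma 3 become
$$n\mathcal R_N\ge\frac{\nu^2\sigma^2(d-1)}{40}\ge\frac{c\,\kappa^{5/2}\sigma^2L\Delta}{\varepsilon^2}\qquad\text{and}\qquad\|\nabla\Phi\|^2\ge\frac{a^2\sqrt\nu}{200}=4\varepsilon^2 .\qquad\blacksquare$$

### 3.2 The upper bound

Use the norm $\|z\|_*^2=L\|x\|^2+\mu\|y\|^2$ and its inner product. The operator
$$A_w(z)=\Big(\frac{\nabla_xf(z)+2L(x-w)}L,\;-\frac{\nabla_yf(z)}\mu\Big)$$
is $1$-strongly monotone in this inner product. Its zero $\hat z(w)=(\hat x(w),\hat y(w))$ is the saddle point of $f(x,y)+L\|x-w\|^2$. The saddle value is
$$\Psi(w)=\min_x\{\Phi(x)+L\|x-w\|^2\}\ge\Phi^* .$$
We track four quantities.

- The *tracking error* is $e_t=\|z_t-\hat z(w_t)\|_*^2$.
- The *anchor error* is $g_t=L\|w_t-\hat x(w_t)\|^2$.
- The *residual* is $r_t=\|z_t-\tilde z_t\|_*^2$, where $\tilde z_t$ is the zero of $B_t(z)=A_{w_t}(z)/m+z-z_t$.
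- The *noise level* is $s_t=\sigma^2/(nb_tL)$.

Let $\mathbb E_t$ be the expectation given the history at the start of epoch $t$. In the next lemma, the factor $\kappa^2$ in the gradient bound multiplies only $r_t$, and the same epoch dissipates a constant fraction of $r_t$.

**Lemma 4.** In every epoch, and for every $0\le k<K$,
$$\mathbb E_t\|z_{t+1}-\hat z(w_t)\|_*^2\le\Big(1-\frac1{4m}\Big)e_t-\frac{r_t}6+\frac{s_t}{20m},\tag{3}$$
$$\mathbb E_t\|\nabla\Phi(x^k)\|^2\le L\big(16(g_t+e_t)+80\kappa^2r_t+\kappa^{3/2}s_t\big).\tag{4}$$

While the anchor moves, we use the Lyapunov function $\mathscr H_t=\Psi(w_t)-\Phi^*+e_t/2$.

**Lemma 5.** We have $\mathscr H_0\le2\Delta$. If $w_{t+1}=w_t+\beta(x_t-w_t)$, then
$$\mathbb E_t\mathscr H_{t+1}\le\mathscr H_t-\frac\beta2(g_t+e_t)-\frac{r_t}{12}+\frac{s_t}{32m}.$$

**Proof of Theorem 2.**

*Before epoch $\tau$.* Consider a run of $T$ epochs in which the anchor always moves and the batch size stays $b$. It is independent of $\tau$, and we couple it to agree with the actual run up to the start of epoch $\tau$. Here $s_t\le\varepsilon^2/L$ and $T\le2mL\Delta/\varepsilon^2$. Summing Lemma 5 gives
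$$\sum_{t<T}\mathbb E(g_t+e_t)\le432\,m\Delta,\qquad\sum_{t<T}\mathbb Er_t\le36\Delta .$$
By (4), the epochs before $\tau$ contribute at most
$$Kb\cdot O\big(mL\Delta+\kappa^2L\Delta+T\kappa^{3/2}\varepsilon^2\big)=O(b\kappa^{5/2}L\Delta)$$
to $\mathbb E\mathcal R_N$. Averaging over $\tau$ also gives $\mathbb E(g_\tau+e_\tau)\le432\varepsilon^2/L$.

*From epoch $\tau$ on.* Now $g_{\tau+j}=g_\tau$ and $s_{\tau+j}\le\varepsilon^2/(L\omega_j)$. Put $E_j=\omega_j\mathbb Ee_{\tau+j}$ and $F_j=\omega_j\mathbb Er_{\tau+j}$. Multiply (3) by $\omega_{j+1}\in[\omega_j,(1+\frac1{8m})\omega_j]$ to obtain
$$E_{j+1}+\frac{F_j}6\le\Big(1-\frac1{8m}\Big)E_j+\frac{\varepsilon^2}{16mL}.$$
Hence $E_j\le432\varepsilon^2/L$ for all $j$, and any $H$ consecutive terms $F_j$ sum to $O((1+H/m)\varepsilon^2/L)$.

Epoch $\tau+j$ makes $N_j=K\lceil b\omega_j\rceil\le2Kb\omega_j$ queries per client. By (4), any $H$ consecutive such epochs contribute
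$$O\Big(\varepsilon^2\sum_jN_j+Kb\kappa^{3/2}\varepsilon^2(m+H)\Big).\tag{5}$$
Take the least $H$ with $\sum_{j<H}N_j\ge N$. Then
$$\sum_{j<H}N_j\le N+2Kb\kappa^{3/2},\qquad H\le J+1+\frac N{Kb\kappa^{3/2}},\qquad J=O(m(1+\log\kappa)).$$
So (5) is $O\big(N\varepsilon^2+b\kappa^{5/2}\varepsilon^2(1+\log\kappa)\big)$, which proves (2).

*Output and communication.* The $\lceil m\rceil$ output epochs contain at least $mKb\kappa^{3/2}$ queries per client. By (5), their mean squared gradient is $O(\varepsilon^2)$. The $\omega_j$ grow geometrically up to $J$, so these epochs end after $KbT+O(Kbm\kappa^{3/2})$ queries, as claimed. Finally, the run computes at most $K(T+H)$ network averages. For the stated $N$ this is $O(\kappa L\Delta/\varepsilon^2)$. ∎

**Proof of Corollary 1.** For the upper bounds, apply Theorem 2 with a small constant multiple of $\varepsilon$, noting that $b=O(\sigma^2/(n\varepsilon^2))$.

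For the lower bounds, let $\Lambda_0$ be the threshold in alternative 1 of Theorem 1. That theorem gives $\mathbb E\mathcal R_N\ge\frac34\min\{\Lambda_0,4N\varepsilon^2\}$, so the guarantee in (a) forces $N\ge3\Lambda_0/(4\varepsilon^2)$. Under the guarantee in (b), alternative 2 has probability at most $1/4$. Alternative 1 then has probability at least $1/2$. ∎

## 4 Conclusion

In NC-SC optimization, an $\varepsilon$-stationary output costs order $\kappa\varepsilon^{-4}$ queries, while a trajectory that is $\varepsilon$-stationary in mean square costs order $\kappa^{5/2}\varepsilon^{-4}$. Smooth nonconvex minimization has no such gap. Our characterization concerns squared gradients and bounded-variance oracles with $\sigma^2\ge n\varepsilon^2$. It does not settle the low-noise regime, unsquared gradient norms or mean-square-smooth oracles. Algorithm 1 uses exact averaging, and we do not claim that its communication cost is optimal.

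## Appendix A: Deferred Auxiliary Proofs

### A.1 Proof of Lemma 1

Part (b) follows by differentiation, since $\Upsilon'(0)=0$.

For (a), let $G=\nabla P(u)$ and suppose $\|G\|^2\le\sqrt\nu/100$. Put $h_1=3-u_1$, $h_j=\sqrt\nu(u_{j-1}-u_j)$ for $2\le j\le d$, and $h_{d+1}=0$. Then
$$h_{j+1}=h_j+\frac{\phi(u_j)+G_j}{\sqrt\nu}\qquad(1\le j\le d).\tag{6}$$

Let $a$ be the last index with $u_a\ge2$, with $a=0$ if there is none. Let $b$ be the first index after $a$ with $u_b<1$. For $a<j<b$ we have $\phi(u_j)=1$. Since $1+G_j\ge\frac12-\frac12G_j^2$, equation (6) gives
$$h_b\ge h_j+\frac{b-j}{2\sqrt\nu}-0.005\qquad(a<j\le b).$$
If $a=0$, then $h_1>1$, so $h_b\ge0.995$. Otherwise $\sum_{j=a+1}^bh_j=\sqrt\nu(u_a-u_b)\ge\sqrt\nu$. Averaging over the $l=b-a$ indices then gives
$$h_b\ge\frac{\sqrt\nu}l+\frac{l-1}{4\sqrt\nu}-0.005\ge0.745 .$$

We now show by induction that all later $h_j$ are at least $1/2$. Suppose $h_b,\dots,h_j\ge1/2$ with $j\le d$. The sequence $u_b,\dots,u_j$ starts below $1$ and drops by at least $1/(2\sqrt\nu)$ per step. At most $5\sqrt\nu$ of its terms lie in $(-1,1)$, and $\phi=1$ at the others.

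In (6), use $\phi\ge0$ and Cauchy–Schwarz on the first group, and $1+G_i\ge-G_i^2/2$ on the second. This gives
$$h_{j+1}\ge0.745-\sqrt{0.05}-0.005>\tfrac12 .$$
Hence $h_{d+1}>1/2$, a contradiction. ∎

### A.2 Proof of Lemma 2

*Choice of $\psi$ and $\chi$.* Since $t\Upsilon'(t)\ge-3$ and $t(t-3)\ge-3$, we have
$$\langle\nabla P(u),u\rangle\ge-C_0,\qquad C_0=3d+3\sqrt\nu .$$
Put $R_0=C_0/\sqrt\delta$ and $R_1=7(R_0+1)+\|\nabla P(0)\|+\sqrt\Gamma$. Choose $\psi\in C^2$ with $\psi=0$ on $[0,R_0]$, $0\le\psi''\le7$ everywhere, and $\psi''=7$ beyond $R_0+1$. Then $\psi(\|x\|)$ is nonnegative and $7$-smooth.

The maximizer $v^*(u)$ in the definition of $P$ is affine. Choose $R_2>R_1$ so that $\|(x,Uv^*(U^\top x))\|<R_2$ whenever $\|x\|\le R_1+1$, for all $M$ and $U$. Set $\chi(r)=\chi_0(\eta\log(r/R_2))$. Here $\chi_0$ is a fixed smooth decreasing cutoff, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

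For $\eta\le1$, the gradient and Hessian of $\chi(\|z\|)$ have norms $O(\eta/\|z\|)$ and $O(\eta/\|z\|^2)$, and they vanish for $\|z\|\le R_2$. Also, $q$ grows at most quadratically and $\nabla q$ at most linearly. Regard $q$ as a function of $z$. For $\eta$ small enough in terms of $d$ and $\nu$, we get
$$\|\nabla^2(\chi q)-\chi\nabla^2q\|\le\frac1{2\nu}.$$
Set $R=R_2\exp(1/\eta)$.

*Part (a).* The function $q$ is $4$-smooth and affine in $v$. Hence $f_U-\psi$ is $6$-smooth and $\frac1{2\nu}$-strongly concave in $y$, and $f_U$ is $13$-smooth.

For $\|x\|\le R_1+1$, the point $Uv^*(U^\top x)$ is critical for $f_U(x,\cdot)$, so it is the maximizer. Thus
$$\Phi_U(x)=P(U^\top x)+\psi(\|x\|)\qquad(\|x\|\le R_1+1).\tag{7}$$
We have $\Phi_U\ge f_U(\cdot,0)\ge0$, $\Phi_U(0)=2d+\frac92\sqrt\nu$ and $\|y^*(0)\|^2/(2\nu)=\frac92\sqrt\nu$. This bounds the gap.

*Part (b).* The function $\Phi_U-\psi+3\|x\|^2$ is a supremum of convex functions, so it is convex. For $\|x\|>R_1$, the radial derivative of $\Phi_U$ is therefore at least
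$$\psi'(\|x\|)-6\|x\|-\|\nabla P(0)\|\ge\sqrt\Gamma .$$
So the hypothesis of (b) implies $\|x\|\le R_1\le R$. Since $\psi'=0$ below $R_0$, equation (7) gives
$$\|\nabla\Phi_U(x)\|^2\ge\|\nabla P(U^\top x)\|^2-2\psi'\,\frac{C_0}{R_0}+(\psi')^2\ge\|\nabla P(U^\top x)\|^2-\delta .\qquad\blacksquare$$

### A.3 Proof of Lemma 3

Apply Lemma 2 with $\Gamma=\max\{\Lambda,\sqrt\nu\}$ and $\delta=\min\{1/200,\Lambda/(6Q)\}$. We then choose a threshold $\theta\in(0,1)$, and finally the dimension $M$.

*The oracle.* For a query $z$, put $(u,v)=(U^\top x,U^\top y)$. Let $j$ be the largest index with $\max\{|u_j|,|v_j|\}>\theta$, or $j=1$ if there is none. Let $(u^\circ,v^\circ)$ be $(u,v)$ with the coordinates beyond $j$ set to zero.

In the product-rule formula for $\nabla f_U(z)$, evaluate $q$ and $\nabla q$ at $(u^\circ,v^\circ)$, and call the resulting error $\rho$. By Lemma 1(b),
$$\nabla f_U(z)=G^\circ+s\,(0,U_{j+1})+\rho .$$
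Here $G^\circ$ is determined by $z$, $j$ and $U_1,\dots,U_j$. The signal is $s=\chi(\|z\|)u_j$ if $j<d$; if $j=d$, we put $s=0$ and drop that term.

If $\|z\|\ge R$, then $s=0$, $\rho=0$, and $G^\circ$ depends only on $z$. Both $q$ and $\nabla q$ are Lipschitz on the ball of radius $R$. Hence $\|\rho\|\le C_1\theta$ for some $C_1$ independent of $z$, $M$, $U$ and $\theta$.

Let $\alpha=\min\{1,2s^2/\varsigma^2\}$. With independent uniform $\xi,\xi'\in[0,1]$, the oracle returns
$$G^\circ+\mathbf 1\{\xi<\alpha\}\frac s\alpha(0,U_{j+1})+\mathbf 1\{\xi'<\theta\}\frac\rho\theta ,$$
where the middle term is zero if $s=0$. This reply is unbiased, and its variance is at most $\varsigma^2/2+C_1^2\theta$. Choose $\theta$ so that
$$C_1^2\theta\le\varsigma^2/2,\qquad72\nu^2d\theta^2\le\delta,\qquad Q\theta\le1/16 .$$
By Lemma 1(b), $\nu|s|\le\|\nabla P(u^\circ)\|\le\|\nabla P(u)\|+6\nu\sqrt d\,\theta$. Therefore
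$$\alpha\le\frac{4\|\nabla P(u)\|^2+2\delta}{\nu^2\varsigma^2}.\tag{8}$$

*An auxiliary run.* Draw $U$ uniformly at random, and treat the output as query $Q+1$. Define a second run with the same seed and coins, and with a counter starting at $\ell_1=1$. At query $t$, its oracle first zeroes the coordinates of $(u,v)$ beyond $\ell_t$. It then proceeds as above but omits the $\rho$ term. Finally it sets
$$\ell_{t+1}=\min\{d,\ \ell_t+\mathbf 1\{\xi_t<\alpha_t\}\}.$$

Fix the seed and the coins. By induction, the event $\{\ell_t=l\}$ is determined by $U_1,\dots,U_l$, and on this event so are the first $t$ queries. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $M-d$.

Call query $t$ a *guess* if one of its two parts $w\in\{x_{(t)},y_{(t)}\}$ has $\|w\|\le R$ and $|\langle U_i,w\rangle|>\theta$ for some $i>\ell_t$. By Markov's inequality, the auxiliary run contains a guess with probability at most
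$$\frac{2(Q+1)dR^2}{\theta^2(M-d)}.$$
Choose $M$ to make this at most $1/16$. With probability at least $7/8$ there is then no guess, and no $t\le Q$ with $\xi'_t<\theta$. On this event the two runs coincide, by induction on $t$.

*Counting discoveries.* In the auxiliary run, $\alpha_t$ is determined before $\xi_t$ is drawn. Count the steps $t$ with $\xi_t<\alpha_t$ and $\alpha_1+\dots+\alpha_t\le(d-1)/8$. This count has expectation at most $(d-1)/8$, so
$$\mathbb P\Big(\ell_{Q+1}=d\ \text{ and }\ \sum_{t\le Q}\alpha_t\le\frac{d-1}8\Big)\le\frac18 .$$
With probability at least $3/4$, this event fails, there is no guess, and the runs coincide.

In that case, suppose $\sum_{t\le Q}\|\nabla\Phi_U(x_{(t)})\|^2<\Lambda$. Lemma 2(b) and (8) give
$$\sum_{t\le Q}\alpha_t\le\frac{4\Lambda+6Q\delta}{\nu^2\varsigma^2}\le\frac{d-1}8,$$
and so $\ell_{Q+1}<d$. Let $x$ be any query point or the output. If $\|\nabla\Phi_U(x)\|^2\ge\Gamma$, the required bound holds. Otherwise $\|x\|\le R$, and the absence of guesses gives $|\langle U_d,x\rangle|\le\theta<1$. Lemmas 1(a) and 2(b) then give
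$$\|\nabla\Phi_U(x)\|^2\ge\frac{\sqrt\nu}{100}-\delta\ge\frac{\sqrt\nu}{200}.$$
The probability bound holds on average over $U$, so it holds for some fixed $U$. ∎

### A.4 Proof of Lemma 4

Drop the index $t$ from $B,\tilde z,w,e,g,r,s$, and write $\hat z=\hat z(w)$.

In the coordinates $(\sqrt Lx,\sqrt\mu y)$, the Jacobian of $A_w$ has symmetric part between $I$ and $3\kappa I$. Its skew part has norm at most $L/\sqrt{L\mu}=m$. Integrating along a segment gives $B(z)=(S+S')(z-\tilde z)$, where $I\preceq S\preceq4mI$ and $S'$ is skew with $\|S'\|\le1$. Hence
$$\|z-\tilde z\|_*^2\le\langle B(z),z-\tilde z\rangle_*,\qquad\|B(z)\|_*^2\le10m\,\langle B(z),z-\tilde z\rangle_* .\tag{9}$$

The inner step is $z^{k+1}=z^k-\gamma(B(z^k)+\zeta^k)$. The noise $\zeta^k$ has conditional mean zero, and the conditional mean of $\|\zeta^k\|_*^2$ is at most $\sigma^2/(nb_tm^2\mu)=s$. Put
$$a_k=\mathbb E_t\|z^k-\hat z\|_*^2,\qquad c_k=\mathbb E_t\|z^k-\tilde z\|_*^2,\qquad p_k=\mathbb E_t\langle B(z^k),z^k-\tilde z\rangle_*\ge c_k .$$
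Since $\gamma\le1/(80m)$, (9) gives $\gamma^2\mathbb E_t\|B(z^k)\|_*^2\le\gamma p_k/8$. Therefore
$$c_{k+1}\le c_k-\tfrac{15}8\gamma p_k+\gamma^2s.\tag{10}$$
In particular $c_{k+1}\le(1-\gamma)c_k+\gamma^2s$, so $c_k\le r+\gamma s$ for all $k$.

*Proof of (3).* Strong monotonicity of $A_w$ gives
$$2\langle B(z),z-\hat z\rangle_*\ge\Big(1+\frac2m\Big)\|z-\hat z\|_*^2+\|z-z_t\|_*^2-e .$$
Also $\|z-z_t\|_*^2\ge r/2-\|z-\tilde z\|_*^2$. With $\vartheta=1+\frac1{2m}\le\frac32$, it follows that
$$a_{k+1}\le(1-\gamma\vartheta)a_k+\gamma\Big(e-\frac r2+c_k+\frac{p_k}8\Big)+\gamma^2s .$$
Add three times (10) and use $p_k\ge c_k$. For $V_k=a_k+3c_k$ this gives
$$V_{k+1}\le(1-\gamma\vartheta)V_k+\gamma\Big(e-\frac r2+4\gamma s\Big).$$
Let $\varrho=(1-\gamma\vartheta)^K\le\exp(-3)\le1/20$. Then
$$a_K\le\varrho(e+3r)+\frac{1-\varrho}\vartheta\Big(e-\frac r2+4\gamma s\Big).$$
The coefficient of $e$ is $1-\frac{1-\varrho}{2m+1}\le1-\frac1{4m}$. The coefficient of $r$ is at most $\frac3{20}-\frac{19}{60}=-\frac16$. The noise term is at most $s/(20m)$.

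*Proof of (4).* The equation $B(\tilde z)=0$ reads
$$\nabla_xf(\tilde z)=2L(w-\tilde x)+mL(x_t-\tilde x),\qquad\nabla_yf(\tilde z)=m\mu(\tilde y-y_t).$$
Also $\sqrt L\|w-\tilde x\|\le\sqrt g+\sqrt e+\sqrt r$. Proposition 2 and $2+m+\kappa\le4\kappa$ now give
$$\|\nabla\Phi(x^k)\|\le\sqrt L\,\big(2\sqrt g+2\sqrt e+4\kappa\sqrt r+2\kappa\|z^k-\tilde z\|_*\big).$$
Square this and use $c_k\le r+s/(80m)$. ∎

### A.5 Proof of Lemma 5

Evaluate the minimum defining $\Psi(w_{t+1})$ at $\hat x(w_t)$. Convexity of the squared norm gives
$$\Psi(w_{t+1})\le\Psi(w_t)-\beta g_t+\beta e_t .\tag{11}$$
By strong monotonicity,
$$\|\hat z(w_{t+1})-\hat z(w_t)\|_*^2\le4L\|w_{t+1}-w_t\|^2\le8\beta^2(e_t+g_t).$$
Combine this with (3) by Young's inequality, with weights $1+\frac1{8m}$ and $1+8m\le9m$. Since $\frac1{8m}=9\beta$ and $72m\beta^2=\beta$, we obtain
$$\mathbb E_te_{t+1}\le(1-8\beta)e_t+\beta g_t-\frac{r_t}6+\frac{s_t}{16m}.$$
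Adding half of this to (11) proves the recursion.

For the initial value, write $\hat z=\hat z(x_0)$. Use strong concavity in $y$, and then strong convexity of $f(\cdot,\hat y)+L\|\cdot-x_0\|^2$:
$$\Phi(x_0)\ge f(x_0,\hat y)+\frac\mu2\|\hat y-y^*(x_0)\|^2\ge\Psi(x_0)+\frac12\|(x_0,y^*(x_0))-\hat z\|_*^2 .$$
Hence $e_0/2\le2(\Phi(x_0)-\Psi(x_0))+\mu\|y_0-y^*(x_0)\|^2$. Since $\Psi\ge\Phi^*$, we get $\mathscr H_0\le2\Delta$. ∎

### A.6 Proof of Proposition 1

By scaling, take $L=2$. Give every client $f_i(x,y)=xy-y^2/\kappa$, with independent $\mathcal N(0,\sigma^2)$ noise on the $y$-gradient. Then $\Phi(x)=\kappa x^2/4$. Start at $x_0>0$ with $\Phi(x_0)=\Delta$, and at $y_0=y^*(x_0)=\kappa x_0/2$.

The gradients are linear, the mixing matrix is doubly stochastic, and the tracking corrections sum to zero [Li24, Lemma 8]. So each local step changes the network average by
$$\bar z\leftarrow(I-A)\bar z+(0,\eta_c^y\bar\xi),\qquad A=\begin{pmatrix}0&\eta_c^x\\-\eta_c^y&2\eta_c^y/\kappa\end{pmatrix},\qquad\bar\xi\sim\mathcal N(0,\sigma^2/n).$$
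Without noise, a full round multiplies $\bar z$ by $\Pi(A)$, where $\Pi(s)=1-vp\,(1-(1-s)^K)$.

Put $\lambda=\eta_c^y/\kappa$ and $h=vpK\lambda=p^2/(600\kappa^2)$. Then $K\lambda\le1/4$ and $1-h\le\Pi(\lambda)\le1$. Moreover $(A-\lambda I)^2=0$, so every polynomial $\varphi$ satisfies
$$\varphi(A)=\varphi(\lambda)I+\varphi'(\lambda)(A-\lambda I).$$

*The mean.* Take $\varphi=\Pi^t$, which has $\varphi'(\lambda)\le0$. Then
$$\mathbb E\bar x^{(t)}=\big(\varphi(\lambda)-\lambda\varphi'(\lambda)/2\big)x_0\ge(1-h)^tx_0 .$$
Thus $\mathbb E\,\Phi'(\bar x^{(t)})^2\ge\kappa\Delta/16$ for $t\le1/h$. The output round is uniform on $\{0,\dots,T-1\}$. For small $\varepsilon^2/\Delta$, the guarantee therefore forces
$$hT\ge\frac{\kappa\Delta}{16\varepsilon^2}\ge4 .$$

*The variance.* Consider a noise variable followed by $k<K$ further local steps and then $j$ full rounds. Its coefficient in $\bar x^{(t)}$ is $vp\lambda^2\varphi'(\lambda)$, where $\varphi(s)=\Pi(s)^j(1-s)^k$. Both terms of $\varphi'(\lambda)$ are nonpositive. For $1\le j\le1/h$, the coefficient therefore has absolute value at least
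$$vp\lambda^2\cdot j(1-h)^{j-1}\,vpK(1-\lambda)^{2K}\ge\frac{jh^2}{8K}.$$
Summing squares over $j$ and $k$ gives $\operatorname{Var}\bar x^{(t)}=\Omega(h\sigma^2/(nK))$ for $t>1/h$. This covers at least half of the rounds, so the guarantee forces $K=\Omega(\kappa^2h\sigma^2/(n\varepsilon^2))$. Multiplying the bounds on $K$ and $T$ proves the claim. ∎

## Appendix B: Toolbox Lemmas

**Proposition 2** ([LJJ20, Lemma 4.3]; see [ZWY26, Appendix A] for unbounded domains). Under Assumption 2, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa L$-Lipschitz. Since $\mu\|y-y^*(x)\|\le\|\nabla_yf(x,y)\|$, it follows that for all $x$ and $y$,
$$\|\nabla\Phi(x)\|\le\|\nabla_xf(x,y)\|+\kappa\|\nabla_yf(x,y)\| .$$
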